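\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Cost}{\mathsf{Cost}}

\begin{document}

\begin{center}
{\Large \textbf{When Does the Alive Particle Filter Work for Every Data Set?}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the cost of estimating the probability that a Markov chain passes through $n$ prescribed sets. This probability is the likelihood in approximate Bayesian computation (ABC) for hidden Markov models. We ask which chains allow it to be estimated efficiently for \emph{all} sets of prior probability at least $m$. We answer this for reversible Markov processes and for algorithms which, like the alive particle filter, are guided only by which simulations hit. If the probability of returning to a set vanishes with the measure of the set, then the optimal cost is of order $n^2$, and a particle filter attains it. Otherwise the cost is exponential along a sequence of horizons. For diffusions, the cost is jointly polynomial in $n$ and $1/m$ if and only if a logarithmic Sobolev inequality holds. In that case we also construct a filter that tunes itself from waiting times. For every data set, its estimate is unbiased and strictly positive, has a prescribed relative variance, and has an expected cost that does not depend on the dimension.\\
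\textbf{Key Words:} Particle Filters, Feynman-Kac Formulae, Hypercontractivity, Complexity.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\{X_k\}_{k\geq1}$ be a Markov chain on measurable spaces $\{\mathsf{E}_k\}_{k\geq1}$, with transition kernels $\{M_k\}_{k\geq2}$, and write $\mu_k$ for the law of $X_k$. Given measurable sets $\mathsf{B}_k\subseteq\mathsf{E}_k$ with indicators $G_k$, put
$$
Z_n:=\PP(X_1\in\mathsf{B}_1,\dots,X_n\in\mathsf{B}_n),\qquad m_k:=\mu_k(\mathsf{B}_k)>0 .
$$
The normalizing constant $Z_n$ is usually exponentially small in $n$. It has to be estimated when one computes:
\begin{itemize}
\item the ABC likelihood of a hidden Markov model (HMM), as in Jasra et al.~(2012);
\item the likelihood of an HMM with discrete observations that can only be simulated;
\item the probability that a process survives among moving obstacles.
\end{itemize}

The alive particle filter of Jasra et al.~(2013) simulates, at each time, until a given number of particles have hit $\mathsf{B}_k$; see also Le Gland \& Oudjane (2006) and Amrein \& K\"unsch (2011). Its estimate of $Z_n$ is unbiased and never zero. Jasra et al.~(2013) show that $\mathcal{O}(n)$ hits per step suffice under uniform mixing conditions. Such conditions essentially require a compact state space, and those authors ask whether they can be weakened.

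The chain is chosen by the modeller, but the sets are dictated by the data, and in ABC almost nothing is known about their shape. It is therefore natural to ask for which chains the method works \emph{whatever the sets are}, given only that the probabilities $m_k$ are not too small. We prove the following.
\begin{enumerate}
\item If the chain leaves small sets and connects large ones, then $\mathcal{O}(n)$ particles suffice for all sets with $m_k\geq m$ (Theorem \ref{theo:linear}).
\item If the chain is hypercontractive and reverse hypercontractive, there is a non-asymptotic variance bound for all sets. It is polynomial in the $1/m_k$ and free of the dimension (Theorem \ref{theo:var}).
\item In that case the numbers of particles can be chosen from waiting times. This gives a positive, unbiased estimate with guaranteed variance and polynomial expected cost (Theorem \ref{theo:tuned}).
\item For reversible processes, the condition in 1.~is necessary for any algorithm guided by hits to have sub-exponential cost. For reversible diffusions, the condition in 2.~is necessary for a cost polynomial in $n$ and $1/m$ (Theorem \ref{theo:class}).
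\end{enumerate}
Result 4.~is our main conclusion. It says that the worst-case cost is either quadratic or, along a subsequence, exponential. It also shows that geometric ergodicity does not decide which case occurs.

Earlier bounds place conditions on the kernels and the potentials together. C\'erou et al.~(2011) use uniform mixing. Whiteley et al.~(2012) and Whiteley (2013) use multiplicative drift and local minorization, and Douc et al.~(2014) control asymptotic variances under local Doeblin conditions. The recent time-uniform bounds of Del Moral et al.~(2026) use Lyapunov conditions and a fixed, strictly positive potential. Aldous \& Vazirani (1994) and Golowich et al.~(2026) take second-moment bounds on conditional survival probabilities as a hypothesis. Schweizer (2012) uses hyperboundedness, for kernels that leave the successive targets invariant. To our knowledge, no earlier work identifies the chains for which all sets are tractable.

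Several ideas in the proofs come from elsewhere. For a single positive operator or semigroup, the combination of uniform integrability with uniform positivity is found in Aida (1998), Hino (2000) and Gong \& Wu (2006). Gross (2024) derives dimension-free bounds on a ground state and its inverse from a logarithmic Sobolev inequality. Mossel et al.~(2006) use reverse hypercontractivity to bound survival probabilities from below. Our second-moment recursion is of the type used by C\'erou et al.~(2011) and Schweizer (2012).

Section \ref{sec:algo} gives the motivating example and the algorithms. Section \ref{sec:theory} contains the four theorems, and Section \ref{sec:examples} applies them. Section \ref{sec:summ} describes what remains open. The technical lemmas are proved in four appendices.

\section{Motivating Example and Algorithms}\label{sec:algo}

\subsection{Motivating Example}\label{sec:abc}

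Consider an HMM with hidden signal $\{V_k\}$ and data $y_1,\dots,y_n$. Let $U_k$ be an observation simulated given $V_k$, conditionally independently of everything else. ABC takes
$$
X_k=(V_k,U_k),\qquad \mathsf{B}_k=\{(v,u):|u-y_k|<\epsilon\}.
$$
Then $Z_n$ is proportional to the ABC likelihood. The number $m_k$ is the probability that one observation simulated from the prior falls near $y_k$, so an outlier is an index at which $m_k$ is very small.

The same construction covers any potentials $g_k(v)\in[0,1]$. One takes $U_k$ uniform on $[0,1]$ and $\mathsf{B}_k=\{(v,u):u\leq g_k(v)\}$, which gives $Z_n=\E[\prod_{k\leq n}g_k(V_k)]$.

\subsection{Alive Filter with a Cap}

Algorithm \ref{alg:cap} takes integers $N_k\geq2$ and caps $L_k\in\{N_k,N_k+1,\dots,\infty\}$. With $L_k=\infty$ it is the alive filter, and with $L_k=N_k$ it is the standard particle filter. Intermediate caps give a case of the Frankenfilter of Sherlock et al.~(2026).

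\begin{algorithm}[h]
\caption{Alive Particle Filter with a Cap}\label{alg:cap}
Set $\Phi_1=\mu_1$. For $k=1,\dots,n$:
\begin{enumerate}
\item Draw independently from $\Phi_k$, and call a draw a \emph{hit} if it lies in $\mathsf{B}_k$. Let $T_k$ be the index of hit number $N_k+1$. Stop after $T_k\wedge L_k$ draws.
\item Retain the first $(T_k-1)\wedge L_k$ draws, and let $\hat\eta_k$ be their empirical measure.
\item If $\hat\eta_k(G_k)=0$, return $\hat Z_n=0$. Otherwise let $\Phi_{k+1}$ be the law obtained by choosing a retained hit uniformly and moving it with $M_{k+1}$.
\end{enumerate}
Return $\hat Z_n=\prod_{k=1}^n\hat\eta_k(G_k)$.
\end{algorithm}

\subsection{Self-Tuning Filter}

Algorithm \ref{alg:tuned} waits for a fixed number of successes in two places. The first wait measures how unusual each observation is, and the second keeps the estimate positive. The constants $C$ and $\theta$ are those of Theorem \ref{theo:var}, and they do not depend on the data.

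\begin{algorithm}[h]
\caption{Self-Tuning Alive Filter}\label{alg:tuned}
Choose $N\geq n$ and set $R=\lceil C(1+\theta)/(1-\theta)\rceil$.
\begin{enumerate}
\item Independently for each $j\leq n$, let $\tau_j$ be the number of draws from $\mu_j$ needed to obtain $R+1$ hits.
\item Set $\hat K_k=\prod_{j=1}^n(e\tau_j)^{C\theta^{|j-k|}}$. Run Algorithm \ref{alg:cap} with $N_k=L_k=\lceil N\hat K_k\rceil$.
\item Repeat steps 1.~and 2.~independently until three runs have returned a non-zero value. Discard the last run, and return the average $\tilde Z_n$ of all the others.
\end{enumerate}
\end{algorithm}

\subsubsection{Some Remarks}

The alive filter reacts to an outlier at time $j$ by working harder at time $j$. Algorithm \ref{alg:tuned} also works harder at neighbouring times, including earlier ones, because an outlier can make rare ancestors important.

Some cap is needed if the expected cost is to be controlled. Proposition \ref{prop:escape} gives a scalar Gaussian model in which the uncapped filter has doubly exponential mean waiting times.

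\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions and Notations}\label{sec:assump}

For a function $f$ on $\mathsf{E}_k$ and any real $p\neq0$, write $\|f\|_p=\mu_k(|f|^p)^{1/p}$. Our assumptions concern the chain alone.
\begin{itemize}
\item (UI): For each $\varepsilon\in(0,1]$ there exist $\beta(\varepsilon)<\infty$ and $c(\varepsilon)\in(0,1]$ such that, for all $k\geq2$ and $f,g\geq0$,
$$
\E[f(X_{k-1})g(X_k)]\leq\varepsilon\|f\|_2\|g\|_2+\beta(\varepsilon)\|f\|_1\|g\|_1 .
$$
In addition, $\E[f(X_{k-1})g(X_k)]\geq c(\varepsilon)$ whenever $f,g\leq1$ and $\|f\|_1,\|g\|_1\geq\varepsilon$.
\item (HC): There exist $\rho\in(0,1)$ and $A\geq1$ such that, for all $k\geq2$ and $f,g\geq0$,
$$
A^{-1}\|f\|_{1-\rho}\|g\|_{1-\rho}\leq\E[f(X_{k-1})g(X_k)]\leq A\|f\|_{1+\rho}\|g\|_{1+\rho}.
$$
\end{itemize}
By the inequalities of H\"older and Young, (HC) implies (UI). In Section \ref{sec:abc}, each assumption passes from $\{V_k\}$ to $\{X_k\}$. Indeed, averaging over $U_k$ does not increase $\|\cdot\|_p$ for $p\geq1$ and does not decrease it for $0<p\leq1$. The observation model is therefore unrestricted.

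Condition (HC) holds in the following cases.
\begin{itemize}
\item If $M_k(x,\cdot)\geq\delta M_k(y,\cdot)$ for all $k,x,y$, as in Jasra et al.~(2013), it holds with $A=1/\delta$ and any $\rho$.
\item If each pair $(X_{k-1},X_k)$ is jointly Gaussian with canonical correlations at most $\rho$, it holds with $A=1$, in any dimension (Nelson 1973; Borell 1982).
\item Let $\{P_t\}$ be a reversible diffusion semigroup, or that of a finite reversible chain, with invariant law $\mu$ and Dirichlet form $\mathcal{E}$. Suppose that the logarithmic Sobolev inequality
\begin{equation}\label{eq:lsi}
\mathrm{Ent}_\mu(f^2)\leq2c_{\mathrm{LS}}\,\mathcal{E}(f,f)
\end{equation}
holds, and let $f>0$ and $(q-1)/(p-1)\leq e^{2t/c_{\mathrm{LS}}}$. Then $\|P_tf\|_q\leq\|f\|_p$ if $1<p<q$ (Gross 1975), and $\|P_tf\|_q\geq\|f\|_p$ if $q<p<1$ (Bakry 1994; Mossel et al.~2013). So the stationary chain with kernel $P_1$ satisfies (HC) with $A=1$ and $\rho=e^{-1/c_{\mathrm{LS}}}$.
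\end{itemize}

Let $\eta_k$ be the law of $X_k$ given that $X_j\in\mathsf{B}_j$ for all $j<k$. Put $p_k=\eta_k(G_k)$, so that $Z_n=\prod_{k\leq n}p_k$; under (UI), $p_k>0$ by Lemma \ref{lem:u_ui}. With $M_k^*f=\E[f(X_{k-1})|X_k=\cdot\,]$, the densities $u_k=d\eta_k/d\mu_k$ satisfy
$$
u_1=1,\qquad u_{k+1}=M_{k+1}^*(G_ku_k)/p_k .
$$
We use the normalized operators $Q_{k+1}g=G_kM_{k+1}(g)/p_k$ and $Q_{j,k}=Q_{j+1}\cdots Q_k$, with $Q_{k,k}$ the identity. Thus $\eta_jQ_{j,k}=\eta_k$.

For Algorithm \ref{alg:cap}, let $\mathscr{F}_k$ be the $\sigma$-field generated by the first $k$ steps, and set
$$
W_k=\prod_{j<k}\frac{\hat\eta_j(G_j)}{p_j},\qquad\Gamma_k=W_k\hat\eta_k .
$$
Both are zero after a collapse. The variable $W_k$ is $\mathscr{F}_{k-1}$-measurable, $W_{n+1}=\hat Z_n/Z_n$, and
\begin{equation}\label{eq:step}
W_k\Phi_k(\varphi)=\Gamma_{k-1}(Q_k\varphi),\qquad k\geq2 .
\end{equation}
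For bounded $\varphi$, Lemma \ref{lem:stop} and \eqref{eq:step} show that $j\mapsto\Gamma_j(Q_{j,k}\varphi)$ is a martingale started from $\eta_k(\varphi)$ at $j=0$. Writing $\Delta_j$ for its increments, we have
\begin{equation}\label{eq:mart}
\E[\Delta_j^2|\mathscr{F}_{j-1}]\leq\frac{W_j^2\,\Phi_j((Q_{j,k}\varphi)^2)}{N_j},\qquad\E[W_j\Phi_j(\varphi)]=\E[\Gamma_j(\varphi)]=\eta_j(\varphi).
\end{equation}
In particular $\hat Z_n$ is unbiased. Under (UI), an uncapped step ends almost surely. This follows by induction on $k$: the retained particles avoid any $\mu_k$-null set by \eqref{eq:mart}, and $M_{k+1}(G_{k+1})>0$ almost everywhere by Lemma \ref{lem:quant}(a).

\subsection{Linearly Many Particles}

Under (UI) we do not bound the variance of $\hat Z_n$. We prove instead the tail bound that a relative variance of order $n/N$ would give. The technical results are in Appendix \ref{app:ui}.

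\begin{theorem}\label{theo:linear}
Assume (UI) and let $m\in(0,1]$. There exists $C<\infty$, depending only on $m$ and the functions in (UI), with the following property. For all $n$, all sets with $m_k\geq m$, $N_k=N\geq2$, all caps and all $\varepsilon\in(0,1]$,
$$
\PP\Big(\Big|\frac{\hat Z_n}{Z_n}-1\Big|>\varepsilon\Big)\leq\frac{Cn}{N\varepsilon^2}.
$$
\end{theorem}

\begin{proof}
The constant $C$ may change between lines. Put $h_k=Q_{k,n+1}1$, so that $\eta_k(h_k)=1$. Lemmas \ref{lem:u_ui} and \ref{lem:q_ui} give $\eta_k(h_k^3)\leq\|u_k\|_4\|h_k\|_4^3\leq C$. By the Paley-Zygmund inequality, there is a constant $\alpha>0$ with $\eta_k(h_k\wedge1)\geq2\alpha$.

We first show that $\Phi_k(h_k)$ is rarely small. Let $\varphi=h_k\wedge1-\eta_k(h_k\wedge1)$ and $g_j=Q_{j,k}\varphi$. By \eqref{eq:mart}, the Cauchy-Schwarz inequality and $\E[W_j]=1$,
$$
\E|W_k\Phi_k(\varphi)|\leq\E|\Gamma_k(\varphi)|\leq\frac1{\sqrt N}\sum_{j\leq k}\E\big[W_j\Phi_j(g_j^2)^{1/2}\big]\leq\frac1{\sqrt N}\sum_{j\leq k}\eta_j(g_j^2)^{1/2}\leq\frac C{\sqrt N}.
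$$
The last step uses $\eta_j(g_j^2)\leq\|u_j\|_4\|g_j\|_4^2$ and the geometric decay in Lemma \ref{lem:q_ui}. If $\Phi_k(h_k)<\alpha$ then $|\Phi_k(\varphi)|\geq\alpha$. Therefore
\begin{equation}\label{eq:bad}
\E\big[W_k\I_{\{\Phi_k(h_k)<\alpha\}}\big]\leq C/\sqrt N .
\end{equation}

Now consider the martingale $\mathcal{M}_0=1$, $\mathcal{M}_k=\Gamma_k(h_k)$. It satisfies $\mathcal{M}_{k-1}=W_k\Phi_k(h_k)$ and $\mathcal{M}_n=\hat Z_n/Z_n$. Define the $\mathscr{F}_{k-1}$-measurable events
$$
\Omega_k=\{\mathcal{M}_{j-1}\leq2\text{ and }W_j\Phi_j(h_j^3)\leq N\text{ for all }j\leq k\}.
$$
On $\Omega_k$, the Cauchy-Schwarz inequality gives $W_k\Phi_k(h_k^2)\leq\sqrt{2N}$. If in addition $\Phi_k(h_k)\geq\alpha$, then $W_k\leq2/\alpha$. Hence
$$
\I_{\Omega_k}W_k^2\Phi_k(h_k^2)\leq\frac2\alpha W_k\Phi_k(h_k^2)+\sqrt{2N}\,W_k\I_{\{\Phi_k(h_k)<\alpha\}}.
$$
By \eqref{eq:mart} and \eqref{eq:bad}, the right-hand side has expectation at most $C$. So the stopped value $\mathcal{M}'=1+\sum_{k\leq n}\I_{\Omega_k}(\mathcal{M}_k-\mathcal{M}_{k-1})$ satisfies $\E[(\mathcal{M}'-1)^2]\leq Cn/N$.

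By Markov's inequality, the probability that $W_j\Phi_j(h_j^3)>N$ for some $j\leq n$ is at most $Cn/N$. Outside this event, either $\mathcal{M}'=\mathcal{M}_n$ or $\mathcal{M}'>2$. Chebyshev's inequality for $\mathcal{M}'$ completes the proof.
\end{proof}

\subsection{Non-Asymptotic Variance}

We now drop the common lower bound on the $m_k$. For $C\geq1$ and $\theta\in(0,1)$, define
\begin{equation}\label{eq:K}
K_k=\prod_{j=1}^n\Big(\frac e{m_j}\Big)^{C\theta^{|j-k|}},\qquad1\leq k\leq n+1 .
\end{equation}
The technical results are in Appendix \ref{app:hc}.

\begin{theorem}\label{theo:var}
Assume (HC). There exist $C$ and $\theta$, computable from $\rho$ and $A$ alone, such that for all $n$, all sets, all $N_k\geq2$ and all caps,
$$
\E\Big[\Big(\frac{\hat Z_n}{Z_n}-1\Big)^2\Big]\leq\prod_{k=1}^n\Big(1+\frac{K_k}{N_k}\Big)-1 .
$$
\end{theorem}

\begin{proof}
We use the exponents $a,a',s$ of Appendix \ref{app:hc}, which satisfy $1/a=1/s+1/a'$. As there, $C$ and $\theta$ may be increased finitely many times.

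For $\psi\geq0$ put $J_k(\psi)=\E[W_k^2\Phi_k(\psi)]$. For $\varphi,\psi\geq0$, Lemma \ref{lem:stop} and \eqref{eq:step} give
$$
\E[\Gamma_j(\varphi)\Gamma_j(\psi)]\leq\E[\Gamma_{j-1}(Q_j\varphi)\Gamma_{j-1}(Q_j\psi)]+J_j(\varphi\psi)/N_j ,
$$
where the first term on the right is read as $\eta_1(\varphi)\eta_1(\psi)$ if $j=1$. We have $J_1=\eta_1$, and $J_k(\psi)=\E[\Gamma_{k-1}(Q_k1)\Gamma_{k-1}(Q_k\psi)]$ for $k\geq2$. Iteration therefore yields
\begin{equation}\label{eq:J}
J_k(\psi)\leq\eta_k(\psi)+\sum_{j<k}\frac1{N_j}J_j\big(Q_{j,k}1\cdot Q_{j,k}\psi\big).
\end{equation}

Let $b_k=\sup\{J_k(\psi):\psi\geq0,\ \|\psi\|_a\leq1\}$. For such $\psi$, Lemma \ref{lem:u_hc} gives $\eta_k(\psi)\leq K_k$, and Lemma \ref{lem:q_hc} gives
$$
\|Q_{j,k}1\cdot Q_{j,k}\psi\|_a\leq\|Q_{j,k}1\|_s\|Q_{j,k}\psi\|_{a'}\leq K_j^2K_k .
$$
Hence $b_k\leq K_k\Pi_k$, where $\Pi_k=1+\sum_{j<k}K_j^2b_j/N_j$. It follows that $\Pi_{k+1}\leq\Pi_k(1+K_k^3/N_k)$, and so $b_k\leq K_k\prod_{j<k}(1+K_j^3/N_j)$.

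Finally take $k=n+1$ and $\psi=1$ in \eqref{eq:J}. Lemma \ref{lem:q_hc} gives $\|(Q_{j,n+1}1)^2\|_a\leq K_j^2$, so
$$
\E[W_{n+1}^2]\leq1+\sum_{j\leq n}\frac{K_j^3}{N_j}\prod_{i<j}\Big(1+\frac{K_i^3}{N_i}\Big)=\prod_{j\leq n}\Big(1+\frac{K_j^3}{N_j}\Big).
$$
Since $\E[W_{n+1}]=1$, the result follows on replacing $C$ by $3C$.
\end{proof}

\subsection{Self-Tuning}

The bound in Theorem \ref{theo:var} involves the data only through the $m_j$, and waiting times measure exactly these. We fix $C$ and $\theta$ as in that theorem. A draw from $\mu_k$ or from $M_k(x,\cdot)$ counts as one simulation.

\begin{theorem}\label{theo:tuned}
Assume (HC). For all $n$, all sets and all $N\geq n$, the output of Algorithm \ref{alg:tuned} satisfies
$$
\tilde Z_n>0,\qquad\E[\tilde Z_n]=Z_n,\qquad\E\Big[\Big(\frac{\tilde Z_n}{Z_n}-1\Big)^2\Big]\leq\frac nN .
$$
The expected number of simulations is at most $C'N\sum_{k\leq n}K_k$, where $C'$ depends only on $\rho$ and $A$.
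\end{theorem}

\begin{proof}
Given $\tau_j$, the first $R$ hits occupy a uniformly chosen $R$-subset of the first $\tau_j-1$ draws. Computing the probability that the first $R$ draws are all hits gives
$$
m_j^R=\E\Big[\binom{\tau_j-1}R^{-1}\Big]\geq\E[\tau_j^{-R}].
$$
By Jensen's inequality, $\E[(m_j\tau_j)^{-x}]\leq1$ for all $x\in[0,R]$. For any $I\subseteq\{1,\dots,n\}$, the exponents $x_j=C\sum_{k\in I}\theta^{|j-k|}$ lie in $[0,R]$. By independence,
$$
\E\Big[\prod_{k\in I}\frac{K_k}{\hat K_k}\Big]=\prod_{j=1}^n\E[(m_j\tau_j)^{-x_j}]\leq1 .
$$
Let $\hat Z_n$ be the result of one run of steps 1.~and 2. Apply Theorem \ref{theo:var} conditionally on the $\tau_j$, and expand the product. This shows that $\hat Z_n$ is unbiased and that
$$
\E[(\hat Z_n/Z_n)^2]\leq(1+1/N)^n\leq1+2n/N\leq3 .
$$
In particular $\PP(\hat Z_n>0)\geq1/3$, by the Cauchy-Schwarz inequality. Step 3.~is the uncapped scheme of Lemma \ref{lem:stop} with two retained hits, where a hit is a non-zero run. So it preserves the mean and at least halves the variance, and its output is positive.

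For the cost, $\tau_j$ is a sum of $R+1$ geometric variables. After multiplication by $m_j$, each is stochastically smaller than one plus a standard exponential variable. So $\E[(m_j\tau_j)^R]\leq c_R$, for some $c_R\geq1$ depending only on $R$. Jensen's inequality and independence then give $\E[\hat K_k]\leq c_RK_k$. Also $\E[\tau_k]\leq(R+1)K_k$. The expected number of runs is at most $9$, and Wald's identity completes the proof.
\end{proof}

\subsection{Classification of Reversible Signals}

Let $\{P_t\}_{t\geq0}$ be a strongly continuous semigroup of Markov kernels, self-adjoint on $\mathbb{L}_2(\mu)$ for a probability measure $\mu$. Assume that it is ergodic, meaning that $P_tf\to\mu(f)$ in $\mathbb{L}_2(\mu)$. Let $\{V_k\}$ be the stationary chain with kernel $P_1$. Define its \emph{return profile} by
$$
\Lambda(\delta)=\sup\{\PP(V_2\in D\,|\,V_1\in D):0<\mu(D)\leq\delta\},\qquad\sup\emptyset=0 .
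$$

Consider potentials $g_1,\dots,g_n$ with values in $[0,1]$, represented by sets as in Section \ref{sec:abc}. A \emph{hit-driven} algorithm can make two kinds of simulation. It can draw a state from $\mu$ and give it any time index. It can also choose an earlier state $v$ with index $k-1$, and draw a state with index $k$ from $P_1(v,\cdot)$. A new state $v'$ with index $k$ is a hit with probability $g_k(v')$.

The algorithm's decisions and output may depend in any way on the record of hits and on its own randomness, but not otherwise on the states. This class contains both algorithms of Section \ref{sec:algo}, and it allows arbitrary adaptive resampling, splitting and backtracking.

Let $\Cost(n,m)$ be the least $L$ for which some hit-driven algorithm, using at most $L$ simulations, returns a value in $[Z_n/2,2Z_n]$ with probability at least $3/4$ whenever $\mu(g_k)\geq m$ for all $k$. We take $n\geq4$ and $m\in(0,1/2]$ throughout. The technical results are in Appendix \ref{app:class}.

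\begin{theorem}\label{theo:class}
\leavevmode
\begin{enumerate}
\item If $\Lambda(0+)>0$ and $m=\Lambda(0+)/4$, then $\Cost(n,m)\geq2^n/20$ for infinitely many $n$.
\item If $\Lambda(0+)=0$, then for each $m$ there exists $C_m<\infty$ such that, for all $n$,
$$
\frac{n^2}{64m}\leq\Cost(n,m)\leq C_mn^2 .
$$
\item If $\{P_t\}$ is a diffusion semigroup, the following are equivalent:
\begin{enumerate}
\item the logarithmic Sobolev inequality \eqref{eq:lsi} holds for some $c_{\mathrm{LS}}<\infty$;
\item for some $C$, $\Cost(n,m)\leq n^2m^{-C}$ for all $n$ and $m$;
\item for some $C$, $\Cost(n,m)\leq(n/m)^C$ for all $n$ and $m$.
\end{enumerate}
\end{enumerate}
The upper bounds are attained by Algorithm \ref{alg:cap}.
\end{theorem}

\begin{proof}
\textbf{Proof of 1.} There are sets of arbitrarily small measure $\delta>0$ with return probability at least $2m$. For each of them, Lemma \ref{lem:trap} applies with $n=\lceil\log_2(5/\delta)\rceil$. It gives $\Cost(n,m)\geq1/(2\delta)\geq2^n/20$.

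\textbf{Proof of 2.} Lemma \ref{lem:profile} shows that (UI) holds. The upper bound is then Theorem \ref{theo:linear} with $\varepsilon=1/2$ and $N_k=L_k=\lceil16Cn\rceil$.

For the lower bound, compare the constant potentials $m$ and $m(1+4/n)$. Their normalizing constants differ by a factor of at least $5$, so no output is correct for both. The two laws of the output must therefore be at total variation distance at least $1/2$. In both models the hits are i.i.d., and the Kullback-Leibler divergence per simulation is at most $(4m/n)^2/(m(1-m))\leq32m/n^2$. Pinsker's inequality gives $32mL/n^2\geq1/2$.

\textbf{Proof of 3.} Under (a), (HC) holds by Section \ref{sec:assump}. If all $m_k\geq m$, then $K_k\leq K:=(e/m)^{C(1+\theta)/(1-\theta)}$. Theorem \ref{theo:var} with $N_k=L_k=\lceil20nK\rceil$ and Chebyshev's inequality give (b). Clearly (b) implies (c).

Assume (c), and let $D$ have measure $\delta\leq1/2$ and return probability $\lambda$. Apply Lemma \ref{lem:trap} with $m=\lambda/2$. This gives $1/(2\delta)\leq(2n/\lambda)^C$, that is,
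$$
\lambda\leq2\lceil\log_2(5/\delta)\rceil(2\delta)^{1/C}.
$$
So there exist $C'<\infty$ and $\kappa\in(0,1)$ with $\Lambda(\delta)\leq C'\delta^\kappa$ for all $\delta\leq1$. It follows that $\|P_{1/2}\I_D\|_2^2\leq C'\mu(D)^{1+\kappa}$ for every $D$. Fix $p\in(2/(1+\kappa),2)$. For $f\geq0$ with $\|f\|_p=1$, the inequalities of Minkowski and Markov give
$$
\|P_{1/2}f\|_2\leq\int_0^\infty\|P_{1/2}\I_{\{f>y\}}\|_2\,dy\leq\sqrt{C'}\int_0^\infty\big(1\wedge y^{-p}\big)^{(1+\kappa)/2}dy<\infty .
$$
Thus $P_{1/2}$ is bounded from $\mathbb{L}_p$ to $\mathbb{L}_2$. For a symmetric Markov semigroup, this implies \eqref{eq:lsi} with an additional multiple of $\mu(f^2)$ on the right (Bakry et al.~2014, Section 5.2). There is a spectral gap by Lemma \ref{lem:profile}, and a spectral gap allows the additional term to be removed (Bakry et al.~2014, Proposition 5.1.3). This proves (a).
\end{proof}

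\begin{rem}
The obstruction in 1.~is a rare set in which the signal can linger. Paths that stay in this set can carry most of $Z_n$, although no simulation is likely to visit it. Waiting for more hits does not help, because hits elsewhere remain plentiful.
\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Langevin Signals}

Let the signal be the stationary diffusion $dV_t=-\Psi'(V_t)dt+\sqrt2\,dB_t$ on $\mathbb{R}$, where $\Psi$ is smooth and $\Psi(v)=|v|^\alpha$ for $|v|\geq1$. All three regimes occur.
\begin{itemize}
\item For $0<\alpha\leq1$ the drift is bounded. The intervals $[v,v+1]$ then have return probabilities bounded away from zero, so the cost is exponential in the sense of part 1. This includes $\alpha=1$, where the signal is geometrically ergodic.
\item For $1<\alpha<2$ the operator $P_1$ is compact, but \eqref{eq:lsi} fails. Compactness gives $\Lambda(0+)=0$, because $\I_D/\mu(D)^{1/2}$ tends weakly to zero as $\mu(D)\to0$. The cost is quadratic in $n$, but it is not jointly polynomial in $n$ and $1/m$.
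\item For $\alpha\geq2$ the inequality \eqref{eq:lsi} holds, and the cost is at most $n^2m^{-C}$.
\end{itemize}
The facts used here about spectra and about \eqref{eq:lsi} are classical; see Bakry et al.~(2014).

\subsection{Stochastic Volatility and Particle MCMC}

In the stable stochastic volatility model of Jasra et al.~(2013), the signal is a Gaussian autoregression with coefficient $\phi$, started from a fixed point. Suppose that $|\phi|\leq\rho<1$. Consecutive states then have correlation at most $\rho$ in absolute value, so (HC) holds with $A=1$.

Theorem \ref{theo:tuned} therefore gives relative variance at most $n/N$ for every data set, every tolerance $\epsilon$ and all values of the other parameters for which the $m_k$ are positive. The estimate is unbiased and positive, so it can be used in particle marginal Metropolis-Hastings (Andrieu \& Roberts 2009; Andrieu et al.~2010). The same constants apply to any number of independent volatility factors, however they are combined in the observations.

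\subsection{Waiting Times without a Cap}

Let $\{X_k\}$ be the stationary Gaussian autoregression with unit variance and coefficient $0.96$. Put $\ell=5/4$ and $I_j=[\ell^j,\ell^j+1]$. Let $\mathsf{B}_k$ be the union of $[-1,1]$ and of all $I_j$ with $j\geq1$ and $j\equiv k\pmod3$. Then (HC) holds and $m_k>2/3$.

\begin{prop}\label{prop:escape}
Run Algorithm \ref{alg:cap} on this model with $N_k=N$ and $L_k=\infty$. There exists $c>0$ such that $\E[T_{k+1}]\geq\exp(c\ell^{2k})$ for all large $k$.
\end{prop}

\begin{proof}
Uniformly in $x\in I_k$, the point $0.96x$ is at distance $(0.29+o(1))\ell^k$ from $I_{k+1}$. Since $\ell^{-2}=0.64$, it is at distance $(0.32+o(1))\ell^k$ from the rest of $\mathsf{B}_{k+1}$. Gaussian tail bounds show that the numbers
$$
\varepsilon_k=\sup_{x\in I_k}\frac{M_{k+1}(x,\mathsf{B}_{k+1}\setminus I_{k+1})}{M_{k+1}(x,\mathsf{B}_{k+1})}
$$
are summable, and each is less than one by compactness. So $\prod_k(1-\varepsilon_k)^N>0$. Hence, with positive probability, all retained hits lie in $I_k$ at every time $k$. When this holds at a large time $k$, we have $\Phi_{k+1}(G_{k+1})\leq\exp(-2c\ell^{2k})$ for some $c>0$. The claim follows from $\E[T_{k+1}|\mathscr{F}_k]=(N+1)/\Phi_{k+1}(G_{k+1})$.
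\end{proof}

\section{Summary}\label{sec:summ}

For reversible signals, the return profile decides whether particle filtering is efficient for all data. Under (HC), waiting times are enough to choose the numbers of particles with a guarantee.

Several questions remain. Firstly, we have not optimized the exponent of $1/m$, and our constants are too large to be taken literally in practice. Secondly, the lower bounds are for hit-driven algorithms, and methods that exploit the geometry of the state space may do better. Thirdly, the upper bounds do not need reversibility, but the necessity statements use it. Finally, signals such as the random walk, which are confined only by the observations, need assumptions on the sets and are not covered.

\appendix

\section{Technical Results for Stopped Samples}

The exchangeability argument below goes back to Pathak (1976). The uncapped identities are in Jasra et al.~(2013).

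\begin{lem}\label{lem:stop}
Let $\xi^1,\xi^2,\dots$ be i.i.d.~with law $\Phi$, let $N\geq2$, and let $T$ be the index of visit number $N+1$ to a set $\mathsf{B}$. Let $N\leq L\leq\infty$, with $\Phi(\mathsf{B})>0$ if $L=\infty$. Write $\hat\eta$ for the empirical measure of the first $S=(T-1)\wedge L$ draws. For $\varphi\in\mathbb{L}_2(\Phi)$,
$$
\E[\hat\eta(\varphi)]=\Phi(\varphi),\qquad\mathrm{Var}(\hat\eta(\varphi))\leq\mathrm{Var}_\Phi(\varphi)/N .
$$
For $\varphi,\psi\geq0$, we have $\E[\hat\eta(\varphi)\hat\eta(\psi)]\leq\Phi(\varphi)\Phi(\psi)+\Phi(\varphi\psi)/N$.
\end{lem}

\begin{proof}
For $i<L$, the event $\{S=i\}$ says that exactly $N$ of the first $i$ draws are hits and that the next draw is a hit. For finite $L$, the event $\{S=L\}$ says that at most $N$ of the first $L$ draws are hits. So the retained draws are exchangeable given $S$. Also $S\geq N\geq2$, so $\xi^1$ and $\xi^2$ are always retained.

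It follows that $\E[\hat\eta(\varphi)]=\E[\varphi(\xi^1)]$. Likewise, the average $\mathcal{U}$ of $\varphi(\xi^i)\psi(\xi^j)$ over retained pairs $i\neq j$ has mean $\Phi(\varphi)\Phi(\psi)$. Now
$$
\hat\eta(\varphi)\hat\eta(\psi)=\mathcal{U}+(\hat\eta(\varphi\psi)-\mathcal{U})/S .
$$
If $\varphi=\psi$, the bracket is non-negative, so replacing $S$ by $N$ gives the variance bound. If $\varphi,\psi\geq0$, the right-hand side is at most $\mathcal{U}+\hat\eta(\varphi\psi)/N$.
\end{proof}

\section{Technical Results under (UI)}\label{app:ui}

Assume (UI) and $m_k\geq m$ for all $k$, taking $\mathsf{B}_k=\mathsf{E}_k$ for $k>n$. Constants depend only on $m$, $\beta(\cdot)$ and $c(\cdot)$. For bounded $f\geq0$ on $\mathsf{E}_k$ and $\delta\in(0,1]$, define
$$
q_\delta(f)=\sup\{y\geq0:\mu_k(f\geq y)\geq\delta\}.
$$
Then $\mu_k(f\geq q_\delta(f))\geq\delta\geq\mu_k(f>q_\delta(f))$.

\begin{lem}\label{lem:quant}
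Let $M$ be any of the operators $M_k$, $M_k^*$, and let $f\geq0$ be bounded.
\begin{enumerate}
\item[(a)] $Mf\geq c(\delta)q_\delta(f)$ outside a set of measure less than $\delta$.
\item[(b)] For each $\varepsilon>0$ there exists $\delta_\varepsilon>0$ such that $\|Mf\|_4\leq q_\delta(f)+\varepsilon\|f\|_4$ for all $\delta\leq\delta_\varepsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $D=\{f\geq q_\delta(f)\}$ and $D'=\{M\I_D<c(\delta)\}$. If $D'$ had measure at least $\delta$, the indicators of $D$ and $D'$ would violate the second part of (UI).

(b) By duality, (UI) gives $\|Mg\|_2\leq\varepsilon'\|g\|_2+\beta(\varepsilon')\|g\|_1$ for $g\geq0$. Let $D=\{f>q_\delta(f)\}$. The inequalities of Jensen and Cauchy-Schwarz give
$$
\|M(f\I_D)\|_4^2\leq\|M(f^2\I_D)\|_2\leq\big(\varepsilon'+\beta(\varepsilon')\sqrt\delta\,\big)\|f\|_4^2 .
$$
Choose $\varepsilon'$ small, then $\delta$ small, and use $f\leq q_\delta(f)+f\I_D$.
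\end{proof}

\begin{lem}\label{lem:u_ui}
There exists $C$ such that $\|u_k\|_4\leq C$ and $p_k\geq1/C$ for all $k$. Moreover, for $\delta\leq m/2$, we have $u_k\geq c(\delta)/C$ outside a set of measure less than $\delta$.
\end{lem}

\begin{proof}
Write $F_k=G_ku_k$, $q=q_{m/2}$ and $c_0=c(m/2)$. We have $p_kF_{k+1}=G_{k+1}M_{k+1}^*F_k$. Since $m_{k+1}\geq m$, Lemma \ref{lem:quant}(a) gives
\begin{equation}\label{eq:floor}
p_k\,q(F_{k+1})\geq c(\delta)q_\delta(F_k),\qquad\delta\leq m/2 .
\end{equation}
As $q(F_1)=1$, induction shows that all $q(F_k)$ and $p_k$ are positive. By Lemma \ref{lem:quant}(b), we can choose $\delta_1\leq m/2$ such that
$$
p_k\|F_{k+1}\|_4\leq\tfrac12c_0\|F_k\|_4+q_{\delta_1}(F_k).
$$
Divide by $p_kq(F_{k+1})$. Use \eqref{eq:floor} with $\delta=m/2$ for the first term and with $\delta=\delta_1$ for the second:
$$
\frac{\|F_{k+1}\|_4}{q(F_{k+1})}\leq\frac12\,\frac{\|F_k\|_4}{q(F_k)}+\frac1{c(\delta_1)}.
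$$
Hence $\|F_k\|_4\leq2q(F_k)/c(\delta_1)$ for all $k$. Also $\frac m2q(F_k)\leq p_k\leq\|F_k\|_4$. So $F_k/p_k$ has bounded $\mathbb{L}_4$ norm, and $q(F_k/p_k)$ is bounded away from zero.

Since $u_{k+1}=M_{k+1}^*(F_k/p_k)$, Jensen's inequality and Lemma \ref{lem:quant}(a) give the two claims about $u_{k+1}$. They are trivial for $u_1$. Integrating the lower bound with $\delta=m/2$ over $\mathsf{B}_k$ bounds $p_k$ from below.
\end{proof}

\begin{lem}\label{lem:q_ui}
There exist $C$ and $\kappa\in(0,1)$ such that, for $j\leq k$ and $0\leq\varphi\leq1$,
$$
\|Q_{j,k}1\|_4\leq C,\qquad\|Q_{j,k}(\varphi-\eta_k(\varphi))\|_4\leq C(1-\kappa)^{k-j}.
$$
\end{lem}

\begin{proof}
For bounded $g$ on $\mathsf{E}_{j+1}$, put $v=\|g\|_4$ and $w=\eta_{j+1}(|g|)$. Let $v'$ and $w'$ be the corresponding quantities for $Q_{j+1}g$. Clearly $w'\leq w$.

For $\delta\leq m$, Lemma \ref{lem:u_ui} gives $w\geq q_\delta(|g|)\,\delta\,c(\delta/2)/(2C)$. Combine this with Lemma \ref{lem:quant}(b) for $\varepsilon=1/(2C)$, and with $p_j\geq1/C$. We obtain, for some $C_1\geq1$,
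\begin{equation}\label{eq:ly}
v'\leq v/2+C_1w .
\end{equation}
Along the sequence $Q_{j,k}1$ we have $w=1$, so \eqref{eq:ly} proves the first claim.

Next suppose that $\eta_{j+1}(g)=0$ and $0<v\leq8C_1w$. We show that $w'\leq(1-\kappa)w$ for a constant $\kappa\in(0,1/4]$. Scale $g$ so that $w=2$. Its positive and negative parts then satisfy
$$
1=\eta_{j+1}(g_\pm)\leq q_\delta(g_\pm)+\|u_{j+1}\|_4\,v\sqrt\delta .
$$
Fix $\delta\leq m/4$ with $16CC_1\sqrt\delta\leq1/2$, so that $q_\delta(g_\pm)\geq1/2$. By Lemmas \ref{lem:quant}(a) and \ref{lem:u_ui}, there is a subset of $\mathsf{B}_j$ of measure at least $m/4$ on which $M_{j+1}g_\pm\geq c(\delta)/2$ and $u_j\geq c(m/4)/C$. The required inequality now follows from the identity
$$
w'=w-\frac2{p_j}\,\mu_j\big(G_ju_j\min\{M_{j+1}g_+,M_{j+1}g_-\}\big).
$$

Finally, let $v_j$ and $w_j$ correspond to $Q_{j,k}(\varphi-\eta_k(\varphi))$, which has zero mean under $\eta_j$. Put $e_j=(1-\kappa)^{k-j}$. We show by backward induction that $w_j\leq e_j$ and $v_j\leq4C_1e_j$. Both hold at $j=k$. By \eqref{eq:ly}, $v_j\leq3C_1e_{j+1}\leq4C_1e_j$. If $w_{j+1}\leq e_{j+1}/2$, then $w_j\leq w_{j+1}\leq e_j$. Otherwise $v_{j+1}\leq8C_1w_{j+1}$, and so $w_j\leq(1-\kappa)w_{j+1}\leq e_j$.
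\end{proof}

\section{Technical Results under (HC)}\label{app:hc}

Assume (HC) and put
$$
a=1+\rho,\quad a'=1+\frac1\rho,\quad r=1-\rho,\quad r'=1-\frac1\rho<0,\quad s=\frac{1+\rho}{1-\rho}.
$$
The pairs $(a,a')$ and $(r,r')$ are conjugate. Let $M$ be $M_k$ or $M_k^*$, and let $g\geq0$. Then
\begin{equation}\label{eq:hc}
\|Mg\|_t\leq A\|g\|_{\rho t}\quad(t\geq a'),\qquad\|Mg\|_{r'}\geq A^{-1}\|g\|_r .
\end{equation}
For $t=a'$, the first inequality is the dual form of the upper bound in (HC), as $\rho a'=a$. For larger $t$, apply this case to $g^{t/a'}$ and use Jensen's inequality. For the second, apply the lower bound in (HC) to $g+\varepsilon$ and $(Mg+\varepsilon)^{r'-1}$, and let $\varepsilon\to0$. We also use two reverse H\"older inequalities, valid for $f,g\geq0$ on $\mathsf{E}_k$:
\begin{equation}\label{eq:rh}
\mu_k(fg)\geq\|f\|_{r'}\|g\|_r,\qquad\|G_kf\|_r\geq m_k^s\|f\|_{r'}.
\end{equation}
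The second is H\"older's inequality for $G_k=(G_kf)f^{-1}$, since $s=1/r-1/r'$.

The constants $C$ and $\theta$ in \eqref{eq:K} may increase between lines, but they depend only on $\rho$ and $A$. This convention absorbs constant factors, fixed powers of $K_k$, and the replacement of $k$ by $k\pm1$. For fixed $\vartheta\in(0,1)$ it also absorbs $\prod_iK_i^{\vartheta^{|i-k|}}$ into $K_k$. The reason is that $\sum_i\vartheta^{|i-k|}\theta^{|j-i|}$ is at most a constant times $\theta_1^{|j-k|}$, for any $\theta_1\in(\theta\vee\vartheta,1)$.

\begin{lem}\label{lem:u_hc}
We have $\|u_k\|_{a'}\leq K_k$ and $\|u_k\|_{r'}\geq1/K_k$ for $k\leq n+1$, and $p_k\geq1/K_k$ for $k\leq n$.
\end{lem}

\begin{proof}
Let $F_k=G_ku_k$ and $\omega_k=\log(\|F_k\|_a/\|F_k\|_r)$. By \eqref{eq:hc} and \eqref{eq:rh},
$$
p_k\|F_{k+1}\|_{a'}\leq A\|F_k\|_a,\qquad p_k\|F_{k+1}\|_r\geq A^{-1}m_{k+1}^s\|F_k\|_r .
$$
With $\theta_0=2\rho/(1+\rho^2)<1$ we have $1/a=\theta_0/a'+(1-\theta_0)/r$. So $\|F\|_a\leq\|F\|_{a'}^{\theta_0}\|F\|_r^{1-\theta_0}$ for any $F$, and hence
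$$
\omega_{k+1}\leq\theta_0\log\frac{\|F_{k+1}\|_{a'}}{\|F_{k+1}\|_r}\leq\theta_0\Big(\omega_k+2\log A+s\log\frac1{m_{k+1}}\Big).
$$
Since $\omega_1=(1/r-1/a)\log(1/m_1)$, iteration gives $e^{\omega_k}\leq K_k$.

Now $\|F_k\|_r\leq p_k\leq\|F_k\|_a$. So \eqref{eq:hc} gives $\|u_{k+1}\|_{a'}\leq Ae^{\omega_k}$ and $\|u_{k+1}\|_{r'}\geq A^{-1}e^{-\omega_k}$. Finally, $p_k\geq\|F_k\|_r\geq m_k^s\|u_k\|_{r'}$.
\end{proof}

\begin{lem}\label{lem:q_hc}
For $j<k\leq n+1$ and $\psi\geq0$,
$$
\|Q_{j,k}1\|_{a'\vee s}\leq K_j,\qquad\|Q_{j,k}\psi\|_{a'}\leq K_jK_k\|\psi\|_a .
$$
\end{lem}

\begin{proof}
Let $t\in\{a',a'\vee s\}$. As $r<\rho t<t$, there exists $\vartheta\in(0,1)$ with $\|g\|_{\rho t}\leq\|g\|_t^\vartheta\|g\|_r^{1-\vartheta}$. For $g\geq0$ on $\mathsf{E}_{j+1}$, \eqref{eq:rh} gives $\|g\|_r\leq\eta_{j+1}(g)/\|u_{j+1}\|_{r'}$. By \eqref{eq:hc} and Lemma \ref{lem:u_hc},
\begin{equation}\label{eq:mly}
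\|Q_{j+1}g\|_t\leq\frac A{p_j}\|g\|_{\rho t}\leq K_j\|g\|_t^\vartheta\,\eta_{j+1}(g)^{1-\vartheta}.
\end{equation}
Note that $\eta_j(Q_{j,k}\psi)=\eta_k(\psi)$ does not depend on $j$. For $\psi=1$, iterating \eqref{eq:mly} gives $\|Q_{j,k}1\|_t\leq\prod_{i=j}^{k-1}K_i^{\vartheta^{i-j}}$. This is the first claim.

For the second, take $t=a'$ and $\|\psi\|_a=1$. By Lemma \ref{lem:u_hc} and \eqref{eq:hc}, the number $w=\eta_k(\psi)\vee\|Q_k\psi\|_{a'}$ is at most $K_k$. Iterating \eqref{eq:mly} from time $k-1$ gives $\|Q_{j,k}\psi\|_{a'}\leq w\prod_{i=j}^{k-2}K_i^{\vartheta^{i-j}}$.
\end{proof}

\section{Technical Results for the Classification}\label{app:class}

Write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathbb{L}_2(\mu)$. Each $P_t$ is positive semi-definite, since $\langle f,P_tf\rangle=\|P_{t/2}f\|_2^2\geq\mu(f)^2$.

\begin{lem}\label{lem:trap}
Let $\mu(D)=\delta\in(0,1/2]$ and $\lambda=\PP(V_2\in D|V_1\in D)$. If $m\leq\lambda/2$ and $n=\lceil\log_2(5/\delta)\rceil$, then $\Cost(n,m)\geq1/(2\delta)$.
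\end{lem}

\begin{proof}
In model $0$, every potential is the constant $\lambda/2$. In model $1$, every potential equals $1$ on $D$ and $\lambda/2$ elsewhere. Then $Z_n^{(0)}=(\lambda/2)^n$. The operator $\I_DP_1\I_D$ is positive semi-definite, so Jensen's inequality for its spectral measure gives
$$
Z_n^{(1)}\geq\langle\I_D,(\I_DP_1\I_D)^{n-1}\I_D\rangle\geq\delta\lambda^{n-1}\geq5Z_n^{(0)}.
$$
No output is correct for both models. So the two output laws of a valid algorithm are at total variation distance at least $1/2$.

In model $0$ the hits are independent of the states. Given the hits and the algorithm's own randomness, the genealogy is therefore fixed, and every simulated state has law $\mu$. With $L$ simulations, some state lies in $D$ with probability at most $L\delta$. The runs in the two models can be coupled to agree until this happens. Hence $L\delta\geq1/2$.
\end{proof}

We use the following theorem of Wang (2014), which strengthens a result of Miclo (2015). Let $P$ be a self-adjoint Markov operator on $\mathbb{L}_2(\mu)$ for which $1$ is a simple eigenvalue. Then $1$ is isolated in the spectrum of $P$ if
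\begin{equation}\label{eq:wang}
\lim_{y\to\infty}\ \sup_{\|f\|_2\leq1}\mu\big(f\,(Pf-y)_+\big)<1 .
\end{equation}

\begin{lem}\label{lem:profile}
If $\Lambda(0+)=0$, then $\{P_t\}$ has a spectral gap and $\{V_k\}$ satisfies (UI).
\end{lem}

\begin{proof}
We first pass from sets to functions by a dyadic decomposition, as in Bilu \& Linial (2006). Let $f\geq0$ vanish outside a set of measure at most $\delta$, and put $D_i=\{2^i\leq f<2^{i+1}\}$ for $i\in\mathbb{Z}$. Then
$$
\langle f,P_1f\rangle\leq4\sum_{i,j}2^{i+j}\langle\I_{D_i},P_1\I_{D_j}\rangle .
$$
Fix an integer $l\geq1$. For $|i-j|\leq l$, use the Cauchy-Schwarz bound $\langle\I_{D_i},P_1\I_{D_j}\rangle\leq\Lambda(\delta)(\mu(D_i)\mu(D_j))^{1/2}$. For $j>i+l$, use $2^{i+j}\leq2^{-l}4^j$ and $\sum_i\langle\I_{D_i},P_1\I_{D_j}\rangle\leq\mu(D_j)$. The case $i>j+l$ is symmetric. Since $\sum_i4^i\mu(D_i)\leq\|f\|_2^2$, we obtain
$$
\langle f,P_1f\rangle\leq\zeta(\delta)^2\|f\|_2^2,\qquad\zeta(\delta)^2:=\inf_{l\geq1}4\big[(2l+1)\Lambda(\delta)+2^{1-l}\big].
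$$
Here $\zeta(\delta)\to0$ as $\delta\to0$. By the Cauchy-Schwarz inequality, for $f,g\geq0$ and $\mu(D)\leq\delta$,
\begin{equation}\label{eq:small}
\langle f\I_D,P_1g\rangle\leq\zeta(\delta)\|f\|_2\|g\|_2 .
\end{equation}
Taking $D=\{f>\|f\|_1/\delta\}$ gives $\langle f,P_1g\rangle\leq\zeta(\delta)\|f\|_2\|g\|_2+\|f\|_1\|g\|_1/\delta$. This is the first part of (UI).

Next let $\|f\|_2\leq1$ and $D=\{P_1f>y\}$, so that $\mu(D)\leq y^{-2}$. Applying \eqref{eq:small} to $|f|$ shows that the limit in \eqref{eq:wang} is zero for $P=P_1$. Ergodicity makes $1$ a simple eigenvalue. So there is a spectral gap: $\|P_tf-\mu(f)\|_2\leq e^{-\gamma t}\|f\|_2$ for some $\gamma>0$.

Suppose finally that the second part of (UI) fails for some $\varepsilon$. Passing to the level sets $\{f\geq\varepsilon/2\}$ and $\{g\geq\varepsilon/2\}$, we find sets $D_j,D_j'$ of measure at least $\varepsilon/2$ such that
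$$
\chi_j(t)=\langle\I_{D_j},P_t\I_{D_j'}\rangle
$$
satisfies $\chi_j(1)\to0$. Fix $t\in(0,1)$ and $y>0$, and let $H=D_j\cap\{P_{1-t}\I_{D_j}<y\}$. Then $\mu(H)^2\leq\langle\I_H,P_{1-t}\I_H\rangle\leq y\mu(H)$, so $\mu(H)\leq y$. Consequently
$$
\chi_j(1)=\langle P_{1-t}\I_{D_j},P_t\I_{D_j'}\rangle\geq y\,(\chi_j(t)-y).
$$
As $y$ is arbitrary, $\chi_j(t)\to0$ for all $t\in(0,1)$.

By the spectral theorem, each $\chi_j$ extends holomorphically to $\{\mathrm{Re}\,t>0\}$, where it is bounded by one. Vitali's theorem then gives $\chi_j(t)\to0$ for every $t>0$. But the spectral gap gives $\chi_j(t)\geq\varepsilon^2/4-e^{-\gamma t}$, which is positive for large $t$. This contradiction completes the proof.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Aida, S. (1998). Uniform positivity improving property, Sobolev inequalities, and spectral gaps. \emph{J. Funct. Anal.} 158.

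Aldous, D. \& Vazirani, U. (1994). ``Go with the winners'' algorithms. \emph{Proc. 35th FOCS}.

Amrein, M. \& K\"unsch, H. R. (2011). A variant of importance splitting for rare event estimation: fixed number of successes. \emph{ACM Trans. Model. Comput. Simul.} 21.

Andrieu, C., Doucet, A. \& Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Statist. Soc. B} 72.

Andrieu, C. \& Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.} 37.

Bakry, D. (1994). L'hypercontractivit\'e et son utilisation en th\'eorie des semigroupes. \emph{Lecture Notes in Math.} 1581.

Bakry, D., Gentil, I. \& Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

Bilu, Y. \& Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica} 26.

Borell, C. (1982). Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180.

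C\'erou, F., Del Moral, P. \& Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman-Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 47.

Del Moral, P., Gerber, M. \& Jasra, A. (2026). A Lyapunov approach to uniform-in-time estimates for Feynman-Kac particle models. arXiv:2612.36283.

Douc, R., Moulines, E. \& Olsson, J. (2014). Long-term stability of sequential Monte Carlo methods under verifiable conditions. \emph{Ann. Appl. Probab.} 24.

Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J. \& Krishnamurthy, A. (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

Gong, F. \& Wu, L. (2006). Spectral gap of positive operators and applications. \emph{J. Math. Pures Appl.} 85.

Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97.

Gross, L. (2024). Invariance of intrinsic hypercontractivity under perturbation of Schr\"odinger operators. arXiv:2412.20282.

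Hino, M. (2000). Exponential decay of positivity preserving semigroups on $L^p$. \emph{Osaka J. Math.} 37.

Jasra, A., Lee, A., Yau, C. \& Zhang, X. (2013). The alive particle filter. arXiv:1304.0151.

Jasra, A., Singh, S. S., Martin, J. S. \& McCoy, E. (2012). Filtering via approximate Bayesian computation. \emph{Statist. Comput.} 22.

Le Gland, F. \& Oudjane, N. (2006). A sequential particle algorithm that keeps the particle system alive. In \emph{Stochastic Hybrid Systems}. Springer.

Miclo, L. (2015). On hyperboundedness and spectrum of Markov operators. \emph{Invent. Math.} 200.

Mossel, E., O'Donnell, R., Regev, O., Steif, J. E. \& Sudakov, B. (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami-Beckner inequality. \emph{Israel J. Math.} 154.

Mossel, E., Oleszkiewicz, K. \& Sen, A. (2013). On reverse hypercontractivity. \emph{Geom. Funct. Anal.} 23.

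Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12.

Pathak, P. K. (1976). Unbiased estimation in fixed cost sequential sampling schemes. \emph{Ann. Statist.} 4.

Schweizer, N. (2012). Non-asymptotic error bounds for sequential MCMC and stability of Feynman-Kac propagators. arXiv:1204.2382.

Sherlock, C., Golightly, A. \& Lee, A. (2026). Robust, partially alive particle Metropolis-Hastings via the Frankenfilter. arXiv:2601.23173.

Wang, F.-Y. (2014). Criteria of spectral gap for Markov operators. \emph{J. Funct. Anal.} 266.

Whiteley, N. (2013). Stability properties of some particle filters. \emph{Ann. Appl. Probab.} 23.

Whiteley, N., Kantas, N. \& Jasra, A. (2012). Linear variance bounds for particle approximations of time-homogeneous Feynman-Kac formulae. \emph{Stochastic Process. Appl.} 122.
\par}

\end{document}
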